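# On Test Sets for Integer Maximization of Lorentzian Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which polynomials have finite test sets for maximization over nonnegative integer points, subject to a fixed integer system of equations with arbitrary right-hand side and bounds. We prove that every Lorentzian polynomial with rational coefficients does. A homogeneous polynomial with nonnegative rational coefficients is in fact Lorentzian exactly when it and all its partial derivatives do. Among Kiefer's design criteria $\Phi_q$, $q\le1$, those having finite test sets for all integer regressors are exactly those with $q\ge0$. For fixed integer regressors and fixed constraint blocks, $N$-fold D-optimal design is solvable in polynomial time. For one fixed choice of these data, the problem is NP-hard for every $q<0$, including the A- and E-criteria.

*Key words:* integer programming, test sets, Graver basis, Lorentzian polynomial, oriented subadditive, optimal design

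## 1 Introduction and related work

A test set makes global optimality in an integer program a local condition: whenever a feasible point is not optimal, one of the listed steps improves it. Such a list is most useful when it is finite and independent of the point, the right-hand side and the bounds. We want to know which polynomial objectives admit one.

We first fix notation. For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $l\in\mathbb Z^n_+$ and $u\in(\mathbb Z\cup\{+\infty\})^n$, let

$$F(A,b,l,u):=\{x\in\mathbb Z^n : Ax=b,\ l\le x\le u\},\qquad L(A):=\{x\in\mathbb R^n: Ax=0\}.$$

Unless stated otherwise, lower bounds are nonnegative. A set $T\subset\mathbb Z^n\cap L(A)$ is a *test set for* $(f,A)$ if, for all $b,l,u$, every $x^*\in F(A,b,l,u)$ that does not maximize $f$ over this set admits a $t\in T$ with $x^*+t\in F(A,b,l,u)$ and $f(x^*+t)>f(x^*)$. We say that $f$ *has finite test sets* if $(f,A)$ has a finite test set for every integer matrix $A$ with $n$ columns.

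We write $\mathbf 1$ for the all-ones vector, and $y\sqsubseteq z$ if $y_iz_i\ge0$ and $|y_i|\le|z_i|$ for all $i$. Log-concavity always refers to the open positive orthant.

Graver [6] showed that linear functions have finite test sets. This was generalized as follows.

**Theorem 1.1 (Murota, Saito and Weismantel [14]; Hemmecke [8])** *Every function $\sum_{i=1}^r\phi_i(c_i^Tx)$, with $c_i\in\mathbb Z^n$ and $\phi_i:\mathbb R\to\mathbb R$ concave, has finite test sets.*

Lee, Onn and Weismantel [12] replaced this special form by two inequalities, *oriented subadditivity* and *oriented superadditivity*, required on the cones of a subdivision of $L(A)$. Their final example is the product $x_1x_2$.

That example, as stated in the report version of [12], needs a sign restriction. Take $A=(1,-1)$, $x^*=l=(-R,-R)$ and $u=(R+1,R+1)$. The only improving step is $(2R+1,2R+1)$, so there is no finite test set when negative bounds are allowed. The superadditivity hypothesis of [12, Theorem 4.5] fails here for a pair of opposite orthants. On the nonnegative orthant the example is correct, essentially because $\log x_1+\log x_2$ is separable and concave.

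That explanation depends on the factorization. It says nothing about $x_1x_2+x_1x_3+x_2x_3$, the number of spanning trees of a multigraph, or the determinant of an information matrix. So we ask: *which polynomials behave like $x_1x_2$?*

Our answer involves the Lorentzian polynomials of Brändén and Huh [3], which are also the homogeneous strongly or completely log-concave polynomials of [7,1]. We show that the logarithm of a rational Lorentzian polynomial is oriented subadditive on an explicit subdivision. This yields finite test sets, and the test sets in turn characterize the class. Log-concavity alone does not suffice.

The closest earlier result on polynomial objectives that we know is due to Lee, Onn, Romanchuk and Weismantel [11]. It treats forms in a cone that depends on $A$, chosen so that the Graver directions of $A$ suffice. Here $A$ is arbitrary. For optimal design, Madan et al. [13] prove approximation guarantees for single exchanges and exhibit bad local optima for the A-criterion. Our results concern exact optimality under arbitrary integer linear constraints.

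Section 2 collects consequences of oriented subadditivity. Section 3 constructs the test sets, and Section 4 proves the converse. Section 5 determines which of Kiefer's criteria have finite test sets. Section 6 treats $N$-fold problems.

## 2 Oriented subadditivity on the nonnegative orthant

In this section we adapt known arguments to functions that are defined only on $\mathbb R^n_+$ and may equal $-\infty$.

Let $C$ be an integer matrix with $n$ columns. A *$C$-cell* is a cone $\{t\in\mathbb R^n:(t,Ct)\in O\}$, where $O$ is a closed orthant. As in [8,14], let $T(C,A)$ consist of those nonzero $t\in\mathbb Z^n\cap L(A)$ for which $(t,Ct)$ is $\sqsubseteq$-minimal. This is the projection of the Graver basis of

$$\begin{pmatrix}A&0\\ C&-I\end{pmatrix},$$

so it is finite. Every $h\in\mathbb Z^n\cap L(A)$ is a sum of elements $t$ of $T(C,A)$ with $(t,Ct)\sqsubseteq(h,Ch)$. We call this a *conformal decomposition* of $h$.

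**Definition 2.1** A function $f:\mathbb R^n_+\to\mathbb R\cup\{-\infty\}$ is *$C$-subadditive* if

$$f(x+y+z)+f(x)\le f(x+y)+f(x+z)\tag{1}$$

whenever $y,z$ lie in a common $C$-cell, $x\ge0$ and $x+y+z\ge0$.

The points $x+y$ and $x+z$ lie coordinatewise between $x$ and $x+y+z$, so (1) makes sense. This is the oriented subadditivity of [12], restricted to the orthant. It holds for linear functions. It is preserved by positive combinations, by shifts $f(x)\mapsto f(x+e)$ with $e\ge0$, and by adding rows to $C$.

**Lemma 2.2** *Suppose that $f(x)=\lim_{\epsilon\downarrow0}f(x+\epsilon\mathbf 1)$ for all $x\ge0$, and that $f$ is twice continuously differentiable for $x>0$. Suppose also that each matrix $-\nabla^2f(x)$, $x>0$, is a nonnegative combination of the matrices $cc^T$, where $c^T$ runs over the rows of $C$. Then $f$ is $C$-subadditive.*

**PROOF.** Let $y,z$ lie in a common cell. Then $(c^Ty)(c^Tz)\ge0$ for every row. If $x$ and $x+y+z$ are positive, the left side of (1) minus the right side equals

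$$\int_0^1\!\!\int_0^1y^T\nabla^2f(x+\sigma y+\tau z)\,z\;d\sigma\,d\tau\le0 .$$

In general, apply this to $x+\epsilon\mathbf 1$ and let $\epsilon\downarrow0$. □

Part (1) of the next lemma follows [14] and [12, Lemma 4.3]. Part (2) is the usual proximity argument; see [9].

**Lemma 2.3** *Let $f$ be $C$-subadditive, $T:=T(C,A)$ and $F:=F(A,b,l,u)$.*

1. *If $x^*,x'\in F$ and $-\infty<f(x^*)<f(x')$, then some $t\in T$ is a feasible improving step at $x^*$. Moreover, some feasible step $\mu t$, with $t\in T$ and $\mu\in\mathbb Z_+$, gains at least $(f(x')-f(x^*))/|T|$.*
2. *Suppose that $f$ attains its maximum on $F$, and that $\hat x$ maximizes $f$ over $\{x\in\mathbb R^n:Ax=b,\ l\le x\le u\}$. Then some maximizer on $F$ is within $\ell_\infty$-distance $n\max_{t\in T}\|t\|_\infty$ of $\hat x$.*
3. *Let $f=\log p$, where $p$ is a polynomial of degree $d\ge1$ with nonnegative coefficients. Then the sums of at most $d$ elements of $T$, with repetition allowed, form a test set for $(p,A)$.*

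**PROOF.** (1) Take a conformal decomposition $x'-x^*=\sum_j\mu_jt_j$ with distinct $t_j$ and positive integers $\mu_j$. All partial sums lie in one cell and are feasible steps at $x^*$. Repeated use of (1) gives

$$f(x')-f(x^*)\le\sum_j[f(x^*+\mu_jt_j)-f(x^*)]\le\sum_j\mu_j[f(x^*+t_j)-f(x^*)].$$

Both claims follow.

(2) Let $x'$ be a maximizer on $F$, and let $\Gamma$ be a cell containing $x'-\hat x$. The rational cone $\Gamma\cap L(A)$ is generated by $T\cap\Gamma$. Hence $x'-\hat x=\sum_j\alpha_jt_j$ with at most $n$ terms, $\alpha_j\ge0$ and $t_j\in T\cap\Gamma$.

Put $y:=\sum_j\lfloor\alpha_j\rfloor t_j$ and $z:=x'-\hat x-y$. The point $\hat x+z=x'-y$ lies in $F$ and is within the stated distance. If $f(x')=-\infty$, it is trivially optimal. Otherwise $f(\hat x)$ is finite, and (1) together with $f(\hat x+y)\le f(\hat x)$ gives $f(x')\le f(\hat x+z)$.

(3) By part (1), only the case $p(x^*)=0<p(x')$ remains. Some monomial of $p$ is positive at $x'$. Let $J$ be its set of variables, so that $|J|\le d$.

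Decompose $x'-x^*$ conformally. For each $i\in J$ with $x_i^*=0$, mark a summand whose $i$-th coordinate is positive. Let $t$ be the sum of the marked summands. Then $x^*+t$ lies coordinatewise between $x^*$ and $x'$, and it is positive on $J$. So it is feasible and $p(x^*+t)>0$. □

We also need a bound on $T(C,A)$ that does not involve the number of columns.

**Lemma 2.4** *Suppose that $B:=\binom AC$ has rank at most $r$ and entries of absolute value at most $K$, where $r,K\ge1$. Then $\|t\|_1\le(6rK^2)^r$ for all $t\in T(C,A)$.*

**PROOF.** Suppose that two indices $i,j$ in the support of $t$ have equal columns in $B$. If $t_it_j<0$, minimality forces $t$ to be a difference of two unit vectors. If $t_it_j>0$, replace $(t_i,t_j)$ by $(t_i+t_j,0)$. This preserves the norm. It also preserves minimality, because any conformal decomposition of the new vector splits into one of $t$.

We may therefore assume that the columns in the support $J$ of $t$ are distinct. A column is determined by its entries in a row basis, so $|J|\le(2K+1)^r$.

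Let $\Gamma$ be a cell containing $t$, and consider the pointed cone $\Gamma\cap L(A)\cap\mathbb R^J$. An extreme ray with support $J'$ is cut out in $\mathbb R^{J'}$ by $|J'|-1$ independent rows of $B$. By Cramer's rule, it contains a nonzero integer vector $g$ with $\|g\|_1\le(r+1)(rK)^r$.

Write $t$ as a nonnegative combination of at most $|J|$ such vectors. By minimality, no coefficient exceeds $1$. Thus $\|t\|_1\le(3K)^r\,2^r\,(rK)^r$. □

## 3 Finite test sets for Lorentzian polynomials

We now show that Lemma 2.2 applies to the logarithm of a rational Lorentzian polynomial. Of the equivalent definitions in [3, Theorem 2.30], we use the following.

**Definition 3.1** A homogeneous polynomial $p$ with nonnegative coefficients is *Lorentzian* if every derivative $\partial^\alpha p$, $\alpha\in\mathbb Z^n_+$, is identically zero or log-concave.

The class is closed under products [3, Corollary 2.32] and under derivatives in nonnegative directions [3, Corollary 2.11]. It contains the basis generating polynomials of matroids, the volume polynomials of Minkowski sums of convex bodies, and all homogeneous stable polynomials with nonnegative coefficients [3]. The last family includes $\det(\sum_ix_iv_iv_i^T)$.

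For $x>0$ we have $-\nabla^2\log p=W/p^2$, where

$$W(x):=\nabla p(x)\,\nabla p(x)^T-p(x)\,\nabla^2p(x).$$

Log-concavity says that the *values* of $W$ are positive semidefinite. We need the stronger fact that its *coefficients* are.

The device of applying $\partial_{y_i}+\partial_{z_i}$ to $p(y)p(z)$ comes from the proof of Dowling's conjecture by Cao, Chen, Li and Wu [4]. Ardila-Mantilla et al. [2] proved that conjecture independently. Both papers obtain scalar coefficientwise inequalities. We have not found the following matrix statement in the literature.

**Lemma 3.2** *Let $p$ be Lorentzian of degree $d\ge1$, and write $W(x)=\sum_{|\beta|=2d-2}x^\beta Q_\beta$. Then every $Q_\beta$ is positive semidefinite.*

**PROOF.** Fix $\beta$ with $|\beta|=2d-2$. By the two closure properties,

$$h(y,z):=\prod_{i=1}^n(\partial_{y_i}+\partial_{z_i})^{\beta_i}\,[p(y)p(z)]$$

is zero or log-concave. Also $h(y,z)=h(z,y)$.

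Fix $x>0$ and $t\in\mathbb R^n$, and put $\varphi(\tau):=h(x+\tau t,x-\tau t)$. This function is even, and near $0$ it is zero or log-concave. So it has a local maximum at $0$, and $\varphi''(0)\le0$.

By the chain rule, $\varphi(\tau)=\partial_x^\beta[p(x+\tau t)p(x-\tau t)]$. The second derivative of the bracket at $\tau=0$ is $-2\,t^TW(x)t$. Hence $\varphi''(0)=-2\,\beta!\;t^TQ_\beta t$, and so $t^TQ_\beta t\ge0$. □

Thus the Hessians of $-\log p$ all lie in the cone generated by finitely many positive semidefinite matrices. This gives the main result. Rational coefficients reduce to integer ones by scaling.

**Theorem 3.3** *Let $p\ne0$ be a Lorentzian polynomial of degree $d\ge1$ in $n$ variables with integer coefficients. One can compute from $p$ an integer matrix $C$, with entries of absolute value at most $(d\,p(\mathbf 1))^{2n}$, such that $\log p$ is $C$-subadditive.*

*Consequently $p$ has finite test sets. For every $A$, the sums of at most $d$ elements of $T(C,A)$ form a test set for $(p,A)$. These vectors have $\ell_1$-norm at most $d(6nK^2)^n$, where $K\ge1$ bounds the entries of $A$ and $C$ in absolute value.*

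**PROOF.** Let $Q=Q_\beta$ have rank $\rho$. It is an integer matrix, and it is positive semidefinite by Lemma 3.2. After a symmetric permutation, its leading principal minors $\delta_1,\dots,\delta_\rho$ are positive. With $\delta_0:=1$, Gaussian elimination gives

$$Q=\sum_{j=1}^{\rho}\frac{c_jc_j^T}{\delta_{j-1}\delta_j},$$

where the entries of $c_j$ are zero or $j\times j$ minors of $Q$. Let the rows of $C$ be all the $c_j^T$, for all $\beta$. Since $x^\beta/p(x)^2>0$ for $x>0$, Lemma 2.2 shows that $\log p$ is $C$-subadditive.

For the size of the entries, note that

$$Q_{ii}\le W_{ii}(\mathbf 1)\le(\partial_ip(\mathbf 1))^2\le(d\,p(\mathbf 1))^2 .$$

By the Cauchy–Schwarz and Hadamard inequalities, a $j\times j$ minor of $Q$ is then at most $(d\,p(\mathbf 1))^{2j}$ in absolute value. The remaining claims follow from Lemma 2.3(3) and Lemma 2.4 with $r=n$. □

The same argument gives somewhat more. Lemma 2.3(2) bounds the distance from a continuous optimum to an integer optimum, uniformly in $b,l,u$. Further, let $p_1,\dots,p_s$ be nonzero rational Lorentzian polynomials, and stack their matrices $C$. Then the single set $T(C,A)$ tests optimality, at all points of finite value, for every objective $c^Tx+\sum_jw_j\log p_j(x)$ with $c\in\mathbb R^n$ and $w_j>0$.

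These functions are in general not of the form in Theorem 1.1. Let $p=x_1x_2+x_1x_3+x_2x_3$, and suppose that $\log p=\sum_i\phi_i(c_i^Tx)$ on the positive lattice points. Choose nonzero integer vectors $y_i$ orthogonal to $c_i$. The product of the difference operators in the directions $y_i$ annihilates $\log p$, which gives a nontrivial multiplicative relation among translates of $p$. This is impossible, since distinct translates are nonproportional irreducible polynomials.

## 4 A converse

We next show that Lorentzian polynomials can be recognized from their test sets.

**Lemma 4.1** *Let $p\ne0$ be homogeneous of degree $d\ge1$ with nonnegative coefficients. If $p$ has finite test sets, then $p$ is log-concave.*

**PROOF.** We first prove that $p$ is quasiconcave on the positive orthant. If it is not, there is a segment with positive rational endpoints $x,y$ on which the minimum of $p$ is smaller than both $p(x)$ and $p(y)$.

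On this segment $p$ is a nonconstant polynomial, so it strictly decreases just before a minimizer. Move $x$ to a rational point of the segment slightly before that minimizer. Now $p(x)<p(y)$, and $p$ strictly decreases on an initial piece of the segment from $x$ to $y$.

Choose an integer matrix $A$ with $L(A)=\mathbb R(y-x)$. Let $N$ be any common denominator of $x$ and $y$. Put $x^*:=Nx$ and $b:=Ax^*$, and let $l,u$ be the coordinatewise minimum and maximum of $Nx$ and $Ny$. The feasible points lie on the segment from $Nx$ to $Ny$, and $x^*$ is not optimal. By homogeneity, every improving step has length at least a fixed positive multiple of $N$. So $(p,A)$ has no finite test set, a contradiction.

Hence $\{x>0:p(x)\ge1\}$ is convex. For $x,y>0$, put $\alpha:=p(x)^{1/d}$ and $\beta:=p(y)^{1/d}$. The point $(x+y)/(\alpha+\beta)$ is a convex combination of $x/\alpha$ and $y/\beta$, so $p(x+y)^{1/d}\ge\alpha+\beta$. Thus $p^{1/d}$ is concave, and so is $\log p$. □

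**Theorem 4.2** *Let $p$ be a homogeneous polynomial with nonnegative rational coefficients. Then $p$ is Lorentzian if and only if $\partial^\alpha p$ has finite test sets for every $\alpha\in\mathbb Z^n_+$. If $p$ is quadratic or multiaffine, then $p$ is Lorentzian if and only if $p$ itself has finite test sets.*

**PROOF.** Constants have the empty test set, and derivatives of Lorentzian polynomials are Lorentzian. So the first claim follows from Theorem 3.3 and Lemma 4.1.

For the second, we must show that a log-concave quadratic or multiaffine $p$ is Lorentzian. The proper derivatives of a quadratic are constants or nonnegative linear forms, which settles that case. If $p$ is multiaffine, then

$$\partial_ip(x)=\lim_{s\to\infty}p(x+se_i)/s,$$

where $e_i$ is the $i$-th unit vector. So $\partial_ip$ is zero or log-concave. It is again multiaffine, and we conclude by induction. □

In Theorem 3.3, rationality cannot be dropped, and "Lorentzian" cannot be weakened to "log-concave".

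**Proposition 4.3** *Let $A=(I_2\ \ I_2)$ and $\theta(a,b):=2a^4+24a^2b^2+8b^4$. Neither of the polynomials*

$$p_1=(x_1+\sqrt2x_2)(x_3+\sqrt2x_4),\qquad p_2=16(x_1+x_2+x_3+x_4)^4-\theta(x_1,x_2)-\theta(x_3,x_4)$$

*has a finite test set for $A$. The first is Lorentzian. The second is log-concave and has positive integer coefficients.*

**PROOF.** The polynomial $p_1$ is a product of nonnegative linear forms, and the coefficients of $p_2$ are positive by inspection. Since $\theta(a,b)=(a+\sqrt2b)^4+(a-\sqrt2b)^4$, the set $\{x>0:p_2(x)\ge1\}$ is defined by

$$\|(1,\ x_1+\sqrt2x_2,\ x_1-\sqrt2x_2,\ x_3+\sqrt2x_4,\ x_3-\sqrt2x_4)\|_4\le2\,\mathbf 1^Tx .$$

It is convex, so $p_2$ is log-concave by the last paragraph of the proof of Lemma 4.1.

For $s\in\mathbb Z^2$ put $\xi(s):=s_1+\sqrt2s_2$. Let $T\subset\mathbb Z^4\cap L(A)$ be finite. Choose $s\ne0$ with $2|\xi(s)|<|\xi(g)|$ for all nonzero $(g,-g)\in T$. Then $|\xi(s+g)|>|\xi(s)|>0$ for all such $g$.

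For a large integer $Z$, put $w:=(\lfloor\sqrt2Z\rfloor,Z)$ and $x(\sigma):=(w+\sigma,w-\sigma)$. For each fixed $\sigma\in\mathbb Z^2$, as $Z\to\infty$,

$$p_1(x(\sigma))=p_1(x(0))-\xi(\sigma)^2,\qquad p_2(x(\sigma))=p_2(x(0))-12\,\xi(w)^2\xi(\sigma)^2+O(1).$$

The second formula uses $|w_1-\sqrt2w_2|<1$. Take $b=2w$, $l=0$ and $u=+\infty$. For large $Z$, the point $x(s)$ is feasible and worse than $x(0)$, but no element of $T$ improves it. □

## 5 Optimal design

We now turn to determinants, where the construction is more explicit and extends to other functions of the eigenvalues.

Let $V\in\mathbb Z^{k\times n}$ have rank $k$ and columns $v_1,\dots,v_n$, called *regressors*. A design $x\in\mathbb Z^n_+$ has information matrix $M(x):=\sum_ix_iv_iv_i^T$. Kiefer's criteria [15, Chapter 6] are

$$\Phi_q(M):=\Big(\tfrac1k\operatorname{tr}M^q\Big)^{1/q}\quad(q\le1,\ q\ne0),\qquad\Phi_0(M):=(\det M)^{1/k},\qquad\Phi_{-\infty}(M):=\lambda_{\min}(M).$$

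When $M$ is singular and $q\le0$, one sets $\Phi_q(M):=0$. All these functions are concave. The cases $q=0,-1,-\infty$ are the D-, A- and E-criteria.

**Lemma 5.1** *Let $\Delta$ be the largest absolute value of a subdeterminant of $V$. There is an integer matrix $C$, of rank at most $k(k+1)/2$ and with entries of absolute value at most $\Delta^2$, such that $\log\det M(x)$ and all functions $\operatorname{tr}M(x)^q$, $0<q\le1$, are $C$-subadditive.*

**PROOF.** For each set $S$ of $k-1$ columns of $(V\ \ I)$, define $\eta_S\in\mathbb Z^k$ by $\eta_S^Tv=\det(S,v)$. Let $C$ have one row for each pair $S,S'$, representing the linear form

$$t\mapsto\eta_S^TM(t)\,\eta_{S'}=\sum_i\det(S,v_i)\det(S',v_i)\,t_i .$$

The entries are bounded by $\Delta^2$. Each form factors through the symmetric matrix $M(t)$, which gives the rank bound.

For $s\ge0$, put $f_s(x):=\log\det(M(x)+sI)$. Let $x>0$ and $Y:=(M(x)+sI)^{-1}$. The Cauchy–Binet formula for the adjugate gives $Y=\sum_S\omega_S\eta_S\eta_S^T$ with all $\omega_S\ge0$. Therefore

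$$-t^T\nabla^2f_s(x)\,t=\operatorname{tr}\big(YM(t)YM(t)\big)=\sum_{S,S'}\omega_S\omega_{S'}\big(\eta_S^TM(t)\eta_{S'}\big)^2 .$$

By Lemma 2.2, every $f_s$ is $C$-subadditive.

Now let $0<q<1$. By scaling, $\int_0^\infty\log(1+\lambda/s)\,s^{q-1}ds=\gamma\lambda^q$ for all $\lambda\ge0$, with a constant $0<\gamma<\infty$. Hence

$$\gamma\operatorname{tr}M(x)^q=\int_0^\infty\big(f_s(x)-k\log s\big)\,s^{q-1}\,ds,$$

and (1) is preserved by this integration. For $q=1$ the function is linear. □

For negative $q$ we use a single example. Let

$$V_0:=\begin{pmatrix}1&1&0&0&0&0\\0&1&1&0&0&0\\0&0&0&1&1&0\\0&0&0&0&1&1\end{pmatrix},\qquad A_0:=(I_3\ \ I_3).$$

For a parameter $a$, define

$$x^+(s):=(a-1+s,\,1,\,0,\,a-1-s,\,1,\,1),\qquad x^-(s):=(a-1+s,\,1,\,1,\,a-1-s,\,1,\,0).$$

Both points satisfy $A_0x=(2a-2,2,1)$. For integer $a$, bounds on the variables can restrict the integer solutions of this system to exactly the points $x^\pm(s)$ with $s$ in any given integer interval inside $[1-a,a-1]$.

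The *value* of $x$ will mean $\operatorname{tr}M(x)^q/q$ if $-\infty<q<0$, and $\lambda_{\min}(M(x))$ if $q=-\infty$. The criterion $\Phi_q$ is a strictly increasing function of the value.

**Lemma 5.2** *For each $q\in[-\infty,0)$ there is an integer $\kappa\ge2$ with the following property. If $R\ge1$ and $a\ge(2R)^\kappa$, then the value $\psi(s)$ of $x^+(s)$ is strictly increasing on $[-R,R]$, and the value of $x^-(s)$ is $\psi(-s)$. For $q=-\infty$, $\psi(s)$ depends only on $a+s$.*

**PROOF.** Put $H_c(\alpha):=\begin{pmatrix}\alpha&1\\1&c\end{pmatrix}$. The matrix $M(x^+(s))$ has diagonal blocks $H_1(a+s)$ and $H_2(a-s)$. The matrix $M(x^-(s))$ has blocks $H_2(a+s)$ and $H_1(a-s)$. This proves the symmetry claim.

For $c\in\{1,2\}$ and $\alpha>2$, let $\lambda>\mu$ be the eigenvalues of $H_c(\alpha)$. From $(\alpha-\mu)(c-\mu)=1$ and $\lambda+\mu=\alpha+c$ we obtain, as $\alpha\to\infty$,

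$$\mu=c-\alpha^{-1}+O(\alpha^{-2}),\qquad\lambda=\alpha+O(\alpha^{-1}),$$

$$\mu'=\frac{c-\mu}{\alpha+c-2\mu}=\alpha^{-2}+O(\alpha^{-3}),\qquad\lambda'=1-\mu'.$$

Moreover $\mu'>0$, and $\mu<1$ for $c=1$ while $\mu>1$ for $c=2$. So for $q=-\infty$, $\psi(s)$ is the smaller eigenvalue of $H_1(a+s)$, and we are done.

For finite $q<0$, the function $g_c:=(\lambda^q+\mu^q)/q$ satisfies

$$g_c'(\alpha)=\alpha^{q-1}+c^{q-1}\alpha^{-2}+O(\alpha^{-3}).$$

Hence, for $|s|\le R\le a/2$,

$$\psi'(s)=g_1'(a+s)-g_2'(a-s)=a^{-2}\big(1-2^{q-1}+O(Ra^q)+O(R/a)\big),$$

with constants depending only on $q$. We have $R\le a^{1/\kappa}$ and $a\ge2^\kappa$. So both error terms tend to $0$ uniformly as $\kappa\to\infty$, and $\psi'>0$ for large $\kappa$. □

The two lemmas place the threshold exactly at the D-criterion.

**Theorem 5.3**

1. *Let $0\le q\le1$ and $A\in\mathbb Z^{m\times n}$. Put $r:=m+k(k+1)/2$ and $K:=\max\{\Delta^2,\max_{i,j}|A_{ij}|\}$. Then $\Phi_q(M(x))$ has a test set for $A$, independent of $q$, whose elements have $\ell_1$-norm at most $k(6rK^2)^r$.*
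2. *Let $-\infty\le q<0$ and $V=V_0$. Then $\Phi_q(M(x))$ has no finite test set for $A_0$.*

**PROOF.** (1) Take the sums of at most $k$ elements of $T(C,A)$, with $C$ from Lemma 5.1. For $q>0$ apply Lemma 2.3(1). For $q=0$ apply Lemma 2.3(3) to $\det M(x)$, which has degree $k$ and nonnegative coefficients. Lemma 2.4 gives the norm bound.

(2) Let $R$ be a positive integer and $a:=(2R+2)^\kappa$. Choose bounds that allow exactly the points $x^\pm(s)$ with $-R\le s\le R+1$. The point $x^-(-R)$ has value $\psi(R)$, and by Lemma 5.2 the only better feasible point is $x^+(R+1)$. The step between them has first coordinate $2R+1$, and $R$ is arbitrary. □

With $A=\mathbf 1^T$, part (1) says that a design is D-optimal as soon as no exchange of boundedly many runs improves it. The bound depends only on $k$ and $\Delta$. It does not depend on the number of runs or the number of regressors.

## 6 $N$-fold problems

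Finally we let the dimension vary. For fixed integer matrices $A_1,A_2$ with $n$ columns, consider the constraints

$$\sum_{j=1}^NA_1x^j=b^0,\qquad A_2x^j=b^j\quad(j=1,\dots,N),\qquad l\le x\le u,\qquad x\in\mathbb Z^{Nn}.\tag{2}$$

The bounds are finite and nonnegative, and all numbers are written in binary.

De Loera, Hemmecke, Onn and Weismantel [5] showed that, for fixed blocks, the Graver basis of such a system can be computed in time polynomial in $N$. They also showed that a feasible point can be found, or infeasibility detected, in polynomial time. Separable concave objectives were treated in [10], and we use its greedy augmentation scheme.

**Theorem 6.1** *Fix $A_1,A_2$ and a finite set $\mathcal P$ of nonzero Lorentzian polynomials in $n$ variables with integer coefficients. Given $p_1,\dots,p_N\in\mathcal P$ and the data of (2), one can maximize $\Pi(x):=\prod_jp_j(x^j)$ subject to (2), or detect infeasibility, in polynomial time.*

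**PROOF.** We first remove the zeros of $\Pi$. Put $D:=\deg\Pi$, $U:=\Pi(u+\mathbf 1)$, $\epsilon:=1/(2U)$ and $\Pi_\epsilon(x):=\Pi(x+\epsilon\mathbf 1)$. Since $\Pi$ has nonnegative coefficients, every feasible $x$ satisfies

$$0\le\Pi_\epsilon(x)-\Pi(x)\le\epsilon\,\Pi(x+\mathbf 1)\le\tfrac12 .$$

As $\Pi$ is integer-valued, each maximizer of $\Pi_\epsilon$ maximizes $\Pi$. The feasible values of $\Pi_\epsilon$ are positive multiples of $\epsilon^D$, at most $U$, and can be computed exactly in polynomial time.

By Theorem 3.3, there is one fixed $C$ for which $\log p$ is $C$-subadditive for all $p\in\mathcal P$. Let $\bar C$ be block diagonal with $N$ copies of $C$, and let $\bar A$ be the matrix of (2). Then $f:=\log\Pi_\epsilon$ is $\bar C$-subadditive. Up to permuting rows and columns, the matrix defining $T:=T(\bar C,\bar A)$ is the $N$-fold matrix with the fixed blocks

$$(A_1\ \ 0)\qquad\text{and}\qquad\begin{pmatrix}A_2&0\\C&-I\end{pmatrix}.$$

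So $T$ can be computed in polynomial time.

Start from a feasible point. Repeatedly take the best feasible step $\mu t$ with $t\in T$ and $\mu\in\mathbb Z_+$, and stop when none improves. Since $f$ is concave, the best $\mu$ for each $t$ is found by bisection.

By Lemma 2.3(1), the final point is optimal, and each step multiplies the gap between $f$ and its maximum by at most $1-1/|T|$. This gap is initially at most $\log(U\epsilon^{-D})$. While positive, it is at least $\log(1+\epsilon^D/U)$. Hence there are $O(|T|(D+1)\log 2U)$ steps, which is polynomial in the input size. □

In the *$N$-fold design problem*, $V$ is also fixed. We maximize $\Phi_q$ of the block diagonal matrix with blocks $M(x^1),\dots,M(x^N)$, subject to (2). This models $N$ experiments that share resources.

**Theorem 6.2** *For $q=0$ and any fixed $V,A_1,A_2$, the $N$-fold design problem is solvable in polynomial time. For each fixed $q\in[-\infty,0)$, finding an optimal solution is NP-hard when $V=V_0$, $A_1=(1,0,0,0,0,0)$ and $A_2=A_0$.*

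**PROOF.** The first claim is Theorem 6.1 with $\mathcal P=\{\det M(x)\}$.

For the second, we reduce from PARTITION. Given positive integers $R_1,\dots,R_N$, we must decide whether some choice of signs gives $\sum_j\pm R_j=0$. Put $R:=\max_jR_j$ and $a_j:=(2R)^\kappa+R-R_j$, with $\kappa$ from Lemma 5.2. These numbers have polynomial encoding length.

Restrict block $j$ to the points $x^\pm(s_j)$ with parameter $a_j$ and $|s_j|\le R_j$. Put $b^0:=\sum_j(a_j-1)$, so that the linking equation reads $\sum_js_j=0$. The instance is feasible, since all $s_j$ may be zero. By Lemma 5.2, the best points of block $j$ are exactly $x^+(R_j)$ and $x^-(-R_j)$.

For finite $q$, the objective is a strictly increasing function of the sum of the block values. For $q=-\infty$, it is the minimum of the block values, and all blocks have the same best value because $a_j+R_j$ is constant.

Suppose that a partition exists. Then all blocks can be at a best point simultaneously, so in either case every optimal solution has $|s_j|=R_j$ for all $j$. Conversely, any feasible solution with this property gives a partition. Thus an optimal solution decides the instance. □

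Theorem 4.2 settles the quadratic and the multiaffine homogeneous polynomials with nonnegative rational coefficients. For the remaining ones, it leaves open which log-concave polynomials that are not Lorentzian have finite test sets. Proposition 4.3 shows that not all of them do.
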